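# The limiting subdifferential of integral functionals on Banach function spaces and its coincidence with the Fenchel subdifferential

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chieu proved that the limiting, Fréchet and Fenchel subdifferentials of a finite integral functional on $L_1(\Omega,E)$ coincide when the measure is atomless and $E$ is a separable Banach space. We determine all Banach function spaces $X$ over a σ-finite measure that can replace $L_1$ in this theorem. The condition is that every set of positive measure contain sets $B_k$ with $0<\mu(B_k)\to0$ and $\|\chi_{B_k}\|_X=O(\mu(B_k))$. For an arbitrary $X$, we split $\Omega$ into three sets, on which subgradients obey a global condition, a local and an asymptotic condition, and a local condition, respectively. This gives an exact formula for the limiting subdifferential whenever it is nonempty, provided that $E=\mathbb R^n$, the integrand is normal, and either the functional is finite everywhere or $X$ is order continuous. Each of the three sets can be all of $\Omega$.

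*Keywords:* Integral functional; Limiting subdifferential; Fenchel subdifferential; Banach function space; Mixed norm

## 1. Introduction

We study the functional

$$F(u)=\int_\Omega f(\omega,u(\omega))\,d\mu(\omega),\qquad u\in X(E).\tag{1.1}$$

Here $(\Omega,\mathcal A,\mu)$ is a complete σ-finite measure space with $\mu(\Omega)>0$, $E\neq\{0\}$ is a separable Banach space with norm $|\cdot|$, and $f:\Omega\times E\to\bar{\mathbb R}$ is $\mathcal A\otimes\mathcal B(E)$-measurable. The space $X(E)$ consists of the measurable $u:\Omega\to E$ such that $|u|$ belongs to a given Banach function space $X$.

For $X=L_1$, $\mu$ atomless and $F$ finite, Chieu [3, Theorem 3.2] showed that

$$\partial F(x)=\hat\partial F(x)=\partial^{Fen}F(x),\tag{1.2}$$

and described this set pointwise. His proof uses Giner's theorem [8] that local minimizers of integral functionals are global.

Fréchet subdifferentiability was later characterized on $L_p$ by Penot [16], and on more general spaces, including Orlicz spaces, by Giner [9]. Giner and Penot [11] obtained exact formulae on $L_p$ for regular integrands. For $1<p<\infty$, Giner [10] compared the limiting and Clarke subdifferentials. Mehlitz and Wachsmuth described limiting normals to pointwise defined sets by means of weak sequential closures [12,13], and computed the subdifferentials of sparsity functionals [14]. Exact rules for the Clarke subdifferential on Lebesgue spaces were recently given by Evgeniev [6].

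Our first aim is to find the exact range of validity of (1.2). Theorem 3.2 gives a necessary and sufficient condition on $X$. For example, a mixed-norm Lebesgue space on a cube satisfies it if and only if at least one exponent equals $1$. Thus (1.2) holds on $L_2(L_1)$, $L_1(L_2)$ and $L_\infty(L_1)$. The argument of [3] is unavailable on these spaces, because it treats the norm itself as an integral functional.

Our second aim is to compute $\partial F(x)$ when the condition fails. Theorem 3.4 does so for normal integrands on $\mathbb R^n$, if $\partial F(x)\ne\emptyset$ and either $F$ is finite everywhere or $X$ is order continuous. It allows atoms and needs no Lipschitz or regularity assumption. Besides the behaviour familiar from $L_1$ and from $L_p$, $p>1$, there is a third one: subgradients are restricted by the slopes of the integrand at infinity, although they need not be global.

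Section 2 collects the tools and constructs the partition of $\Omega$ on which both theorems rest. Section 3 contains the theorems and examples.

## 2. Preliminaries

Let $\varphi$ be an extended-real-valued function on a Banach space, finite at $x$. As in [15], for $\varepsilon\ge0$ put

$$\hat\partial_\varepsilon\varphi(x)=\Big\{x^*\ \Big|\ \liminf_{h\to0}\frac{\varphi(x+h)-\varphi(x)-\langle x^*,h\rangle}{\|h\|}\ge-\varepsilon\Big\}.$$

The *Fréchet subdifferential* is $\hat\partial\varphi(x)=\hat\partial_0\varphi(x)$. The *limiting subdifferential* $\partial\varphi(x)$ is the set of weak* limits of sequences $x_k^*\in\hat\partial_{\varepsilon_k}\varphi(x_k)$ with $\varepsilon_k\to0$, $x_k\to x$ and $\varphi(x_k)\to\varphi(x)$. The *Fenchel subdifferential* $\partial^{Fen}\varphi(x)$ consists of the $x^*$ with $\varphi(x+h)-\varphi(x)\ge\langle x^*,h\rangle$ for all $h$. All these sets are empty where $\varphi$ is infinite.

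A *Banach function space* is a Banach space $X$ of classes of real measurable functions that contains a strictly positive function and is solid: if $g$ is measurable, $h\in X$ and $|g|\le|h|$, then $g\in X$ and $\|g\|\le\|h\|$. We norm $X(E)$ by $\|u\|=\||u|\|$. The *Köthe dual* $X'$ consists of the measurable $g$ with
$$\|g\|':=\sup_{\|h\|\le1}\int|gh|\,d\mu<\infty.$$
It also contains a strictly positive function [19, Chapter 15].

Fix strictly positive $w\in X$ and $w'\in X'$ of norm at most $1$, and a probability $P$ equivalent to $\mu$. Convergence in measure refers to $P$. The space $X$ is *order continuous* if $\|g\chi_{A_k}\|\to0$ whenever $g\in X$ and $P(A_k)\to0$.

Call $A\in\mathcal A$ *elementary* if $w$ and $w'$ are bounded away from zero on $A$. Then $\chi_A\in X\cap X'$ and $\mu(A)<\infty$. The space $\Omega$ is an increasing union of elementary sets.

We write $f_\omega=f(\omega,\cdot)$ and $f(u)(\omega)=f(\omega,u(\omega))$, and likewise for other integrands. In (1.1) we set $F(u)=+\infty$ if $f(u)^+\notin L_1$. The integrand $f$ is *normal* if each $f_\omega$ is lower semicontinuous and never equals $-\infty$. We use two alternative hypotheses, the first being that of [3].

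**(H1)** $f(u)\in L_1$ for every $u\in X(E)$.

**(H2)** $X$ is order continuous and $f$ is normal.

Three classical results are needed.

* *Projection and selection* [2, Chapter III]. If $Z$ is Polish and $G\in\mathcal A\otimes\mathcal B(Z)$, then the projection of $G$ on $\Omega$ is measurable, and $G$ has a measurable selection over it. If the sections of $G$ are closed, some sequence of such selections is dense in every section. In particular, suprema over $Z$ of jointly measurable functions are measurable.
* *Yosida–Hewitt* [18]. A bounded finitely additive set function on $\mathcal A$ that vanishes on null sets is, uniquely, the sum of one with an integrable density and one concentrated on sets of arbitrarily small $P$-measure. The total variations add.
* *Vitali–Hahn–Saks* [5, III.7]. If $g_k\in L_1$ and $\int_Ag_k\,d\mu$ converges in $\mathbb R$ for each $A\in\mathcal A$, then $\sup_k\int_A|g_k|\,d\mu\to0$ as $P(A)\to0$.

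Let $X'(E^*)$ be the space of weak* measurable $\xi:\Omega\to E^*$ with $|\xi|\in X'$. For any weak* measurable $\xi$, choosing almost norming vectors from a countable dense subset of $E$ gives

$$\sup_{\|h\|\le1}\int|\langle\xi,h\rangle|\,d\mu=\||\xi|\|'.\tag{2.1}$$

So integration embeds $X'(E^*)$ isometrically in $X(E)^*$. The next lemma is of a standard kind. We prove it in the form needed here.

**Lemma 2.1.**

(i) *Every $x^*\in X(E)^*$ can be written as $\xi+s$, where $\xi\in X'(E^*)$ and, for each $h\in X(E)$, there are sets $A_j$ with $P(A_j)\to0$ and $\langle s,h\rangle=\lim_j\langle x^*,\chi_{A_j}h\rangle$.*

(ii) *If $\xi_k\in X'(E^*)$ and $\xi_k\xrightarrow{w^*}x^*$, then $x^*\in X'(E^*)$. Moreover, for each $h\in X(E)$, $\sup_k\int_A|\langle\xi_k,h\rangle|\,d\mu\to0$ as $P(A)\to0$.*

**Proof.** (i) Let $Dh$ be the density in the Yosida–Hewitt decomposition of $A\mapsto\langle x^*,\chi_Ah\rangle$. Then $D:X(E)\to L_1$ is linear, $\|D\|\le\|x^*\|$, and $D(\chi_Ah)=\chi_ADh$. The functional $\langle s,h\rangle:=\langle x^*,h\rangle-\int Dh\,d\mu$ has the stated property. It remains to represent $D$.

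Let $Q$ be a countable dense $\mathbb Q$-linear subspace of $E$, and let $e_1,\dots,e_N\in Q\setminus\{0\}$. Gluing the functions $we_i/|e_i|$ along a partition gives
$$\int\max_i\frac{|D(we_i)|}{|e_i|}\,d\mu\le\|x^*\|.$$
Hence, for a.e. $\omega$, the map $Q\ni e\mapsto D(we)(\omega)/w(\omega)$ extends to some $\xi(\omega)\in E^*$. The identity $Dh=\langle\xi,h\rangle$ holds when $h/w$ is $Q$-valued. Uniform approximation of $h/w$ extends it to all $h$. By (2.1), $\xi\in X'(E^*)$.

(ii) The last assertion is the Vitali–Hahn–Saks theorem. It gives $\langle x^*,\chi_Ah\rangle\to0$ as $P(A)\to0$, so $s=0$ in (i). □

A *submeasure* will mean a monotone, finitely subadditive function $\gamma:\mathcal A\to[0,\infty]$ that vanishes on null sets. The following is a decomposition of Lebesgue type; compare [4].

**Lemma 2.2.** *For each submeasure $\gamma$ there is a set $N(\gamma)$, unique up to null sets, with two properties. It is the union of an increasing sequence of elementary sets $A$ with $\gamma(A)=0$, and it contains, up to a null set, every $A$ with $\gamma(A)=0$. Moreover,*

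$$\gamma(A_k)\to0\quad\Longrightarrow\quad P\big(A_k\setminus N(\gamma)\big)\to0.\tag{2.2}$$

**Proof.** The elementary sets on which $\gamma$ vanishes are stable under finite unions. Let $N(\gamma)$ be the union of an increasing sequence of them along which $P$ tends to its supremum. This set has both properties, and they determine it up to a null set.

If (2.2) fails, there are $c>0$ and $A_k\subset\Omega\setminus N(\gamma)$ with $P(A_k)\ge c$ and $\gamma(A_k)\le2^{-k}$. The set $L=\limsup_kA_k$ has $P(L)\ge c$. For $j\ge1$ choose $n_j\ge j$ so that $B_j=\bigcup_{k=j}^{n_j}A_k$ satisfies $P(L\setminus B_j)\le2^{-j-1}c$. Then $A=\bigcap_jB_j$ has $P(A)\ge c/2$, and $\gamma(A)\le2^{1-j}$ for all $j$. This is impossible, since $A$ is disjoint from $N(\gamma)$. □

We attach two submeasures to $X$, with $\sup\emptyset=0$:

$$\alpha(A)=\lim_{\delta\downarrow0}\ \sup\Big\{\frac{\mu(B)}{\|\chi_B\|}\ \Big|\ B\subset A,\ \chi_B\in X,\ 0<\mu(B)\le\delta\Big\},$$

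$$\beta(A)=\lim_{\delta\downarrow0}\ \sup\Big\{\int_B|g|\,d\mu\ \Big|\ B\subset A,\ \mu(B)\le\delta,\ \|g\|\le1\Big\}.$$

Testing with characteristic functions of small sets is classical in degeneracy theorems for superposition operators; see [1]. Since $\alpha\le\beta$, we may take $N(\beta)\subset N(\alpha)$. Define the *global*, *asymptotic* and *local* parts of $\Omega$ by

$$\Omega_g=\Omega\setminus N(\alpha),\qquad\Omega_a=N(\alpha)\setminus N(\beta),\qquad\Omega_l=N(\beta).$$

Equalities between such sets are understood up to null sets.

Let $A$ be elementary, $\rho>0$, and $B_h=A\cap\{|h|>\rho\}$. Then $\|\chi_{B_h}\|\le\|h\|/\rho$ and $\mu(B_h)\le\|\chi_A\|'\,\|h\|/\rho$. Therefore, as $h\to0$ in $X(E)$,

$$\alpha(A)=0\ \Rightarrow\ \mu(B_h)=o(\|h\|),\qquad\beta(A)=0\ \Rightarrow\ \int_{B_h}|h|\,d\mu=o(\|h\|).\tag{2.3}$$

## 3. Main results

Both theorems depend on the following description of the sequences that produce a limiting subgradient.

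**Proposition 3.1.** *Assume* (H1) *or* (H2). *Assume also that $f$ is normal or $\Omega_g=\Omega$. Let $x^*\in\partial F(x)$. Then $x^*\in X'(E^*)$ and*

$$x^*(\omega)\in\partial^{Fen}f_\omega(x(\omega))\quad\text{for a.e. }\omega\in\Omega_g.\tag{3.1}$$

*Furthermore, there are $x_k\in X(E)$, $\xi_k\in X'(E^*)$ and $\varepsilon_k,\delta_k>0$, with $\varepsilon_k\to0$, such that:*

(i) *$x_k\to x$ in $X(E)$ and a.e., $f(x_k)\to f(x)$ in $L_1$ and a.e., and $\xi_k\xrightarrow{w^*}x^*$;*

(ii) *the integrands $r_k(\omega,e)=\langle\xi_k(\omega),e\rangle-f_\omega(x_k(\omega)+e)+f_\omega(x_k(\omega))$ satisfy*

$$\int r_k(h)^+\,d\mu\le\varepsilon_k\|h\|\quad\text{whenever }\|h\|\le\delta_k.\tag{3.2}$$

**Proof.** *Step 1: removal of singular parts.* Take $x_k^*\in\hat\partial_{\eta_k}F(x_k)$ as in the definition of $\partial F(x)$, and write $x_k^*=\xi_k+s_k$ by Lemma 2.1. Under (H2), $s_k=0$. Under (H1), for $\eta>\eta_k$, all sufficiently small $h$ and all $A$,
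$$\langle x_k^*,\chi_Ah\rangle\le\int_A\big(f(x_k+h)-f(x_k)\big)\,d\mu+\eta\|h\|.$$
Using the sets $A_j$ of Lemma 2.1(i), we get $\|s_k\|\le\eta_k$.

In both cases $\xi_k\in\hat\partial_{2\eta_k}F(x_k)$ and $\xi_k\xrightarrow{w^*}x^*$. So $(\xi_k)$ is bounded and $x^*\in X'(E^*)$. Put $\varepsilon_k=2\eta_k+1/k$. The subgradient inequality, applied to $h\chi_{\{r_k(h)>0\}}$, gives (3.2) for some $\delta_k>0$.

Pass to a subsequence with $\sum_k\|x_k-x\|<\infty$. Then $g:=\sum_k|x_k-x|\in X$ and $x_k\to x$ a.e.

*Step 2: for every $u\in X(E)$, $r_k(u-x_k)^+\to0$ in measure on $\Omega_g$.* Fix $\eta,R>0$, and let
$$A_k=\{r_k(u-x_k)>\eta\}\cap\{|u-x|+g\le R\}.$$
Take $B\subset A_k$ with $\chi_B\in X$ and $0<\mu(B)\le\delta$. If $R\|\chi_B\|\le\delta_k$, then (3.2) with $h=(u-x_k)\chi_B$ gives $\mu(B)/\|\chi_B\|\le R\varepsilon_k/\eta$. Otherwise $\mu(B)/\|\chi_B\|\le R\delta/\delta_k$.

Letting $\delta\downarrow0$ yields $\alpha(A_k)\le R\varepsilon_k/\eta$. By (2.2), $P(A_k\cap\Omega_g)\to0$. Since $R$ and $\eta$ are arbitrary, the claim follows.

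*Step 3: convergence of $f(x_k)$.* For lower semicontinuous $F$ this step goes back to Giner; see [6, Lemma 2.2].

If $f$ is normal, put $\phi_k=(f(x)-f(x_k))^+$. Then $\phi_k\to0$ a.e.

If $f$ is not normal, then (H1) holds and $\Omega_g=\Omega$. In this case put
$$\phi_k=(f(x_k)-f(x))^+\le r_k(x-x_k)^++|\xi_k|\,|x-x_k|.$$
The last term tends to $0$ in $L_1$. By Step 2, we may pass to a subsequence along which $\phi_k\to0$ a.e.

In either case $\sup_k\phi_k(\omega)$ is attained, for a.e. $\omega$, at a least index $k(\omega)$. The function $u(\omega)=x_{k(\omega)}(\omega)$ lies in $X(E)$, because $|u-x|\le g$. Under (H1), $\sup_k\phi_k\le|f(u)-f(x)|$ is integrable.

Under (H2), choose an elementary $A$ on which $f(u)$ is bounded below, with $P(\Omega\setminus A)$ so small that $h=(u-x_1)\chi_{\Omega\setminus A}$ has norm at most $\delta_1$. Outside $A$ we have $f(u)=f(x_1)+\langle\xi_1,h\rangle-r_1(h)$. So $f(u)^-\in L_1$ by (3.2), and $\sup_k\phi_k=(f(x)-f(u))^+$ is again integrable.

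Dominated convergence now gives
$$\|f(x_k)-f(x)\|_1\le2\int\phi_k\,d\mu+|F(x_k)-F(x)|\to0.$$
A further subsequence satisfies (i).

*Step 4: proof of* (3.1). Suppose that (3.1) fails. By measurable selection, there are an elementary $C\subset\Omega_g$ of positive measure, $\eta>0$ and a bounded measurable $u:C\to E$ with
$$\langle x^*,u-x\rangle+f(x)-f(u)\ge\eta\quad\text{on }C.$$
Extend $u$ by $x$ outside $C$. On $C$,
$$r_k(u-x_k)\ge\eta+\big[\langle\xi_k-x^*,u-x\rangle+\langle\xi_k,x-x_k\rangle+f(x_k)-f(x)\big].$$
The integral of the bracket over any measurable $C'\subset C$ tends to $0$. By Step 2 and Egorov's theorem, a subsequence of $r_k(u-x_k)^+$ tends to $0$ uniformly on some $C'$ with $\mu(C')>0$. Integration over $C'$ gives $\eta\mu(C')\le0$, a contradiction. □

We can now characterize the spaces on which (1.2) holds.

**Theorem 3.2.** *For a Banach function space $X$ and a separable Banach space $E\ne\{0\}$, the following are equivalent.*

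(a) *$\Omega_g=\Omega$. That is, every set of positive measure contains measurable sets $B_k$ with $\chi_{B_k}\in X$ and*
$$0<\mu(B_k)\to0,\qquad\sup_k\frac{\|\chi_{B_k}\|}{\mu(B_k)}<\infty.$$

(b) *For every $f$ satisfying* (H1) *or* (H2), *and every $x$ at which $F$ is finite,*

$$\begin{aligned}\partial F(x)&=\hat\partial F(x)=\partial^{Fen}F(x)\\&=\big\{\xi\in X'(E^*)\ \big|\ \xi(\omega)\in\partial^{Fen}f_\omega(x(\omega))\text{ a.e.}\big\}.\end{aligned}\tag{3.3}$$

(c) *For every $f$ satisfying* (H1), *at least two of the mappings $\partial F$, $\hat\partial F$, $\partial^{Fen}F$ are equal.*

**Proof.** The two formulations of (a) agree, since both say that $\alpha(A)>0$ whenever $\mu(A)>0$.

Assume (a). By Proposition 3.1, $\partial F(x)$ is contained in the last set of (3.3). By integration, that set is contained in $\partial^{Fen}F(x)\subset\hat\partial F(x)\subset\partial F(x)$. This proves (b), which clearly implies (c).

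Suppose that (a) fails. Take an elementary $A$ with $\mu(A)>0$ and $\alpha(A)=0$, and unit vectors $e_0\in E$, $e^*\in E^*$ with $\langle e^*,e_0\rangle=1$. Put
$$\varphi(t)=\big||t|-1\big|,\qquad f(\omega,e)=\chi_A(\omega)\varphi(\langle e^*,e\rangle),\qquad x_t=t\chi_Ae_0,\qquad\xi=-\chi_Ae^*.$$
Then (H1) holds. For $0<t<1$ and $s\in\mathbb R$, the number $\varphi(t+s)-\varphi(t)+s$ is at least $-2$, and it is nonnegative if $|s|\le t$. Hence
$$F(x_t+h)-F(x_t)-\langle\xi,h\rangle\ge-2\mu(A\cap\{|h|>t\}).$$
By (2.3), $\xi\in\hat\partial F(x_t)$. For $h=x_{-1}-x_t$ the left side equals $-2\mu(A)$, so $\xi\notin\partial^{Fen}F(x_t)$.

Letting $t\downarrow0$ gives $\xi\in\partial F(0)$. But $F(x_t)=(1-|t|)\mu(A)$ for $|t|\le1$, so $\hat\partial F(0)=\partial^{Fen}F(0)=\emptyset$. The three mappings are therefore pairwise different, and (c) fails. □

For $X=L_1$ and $\mu$ atomless, the ratio in (a) equals $1$. So Theorem 3.2 contains [3, Theorem 3.2].

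We turn to arbitrary $X$. From now on, $E=\mathbb R^n$ is Euclidean and $f$ is normal. In particular, each $f_\omega$ is bounded below on bounded sets.

Let $\mathcal U$ be the countable family of open balls with rational centre and radius. For $U\in\mathcal U$ with centre $c$ and radius $s$, put
$$q_U(\omega,e)=\big(\langle c,e\rangle-s|e|-f_\omega(e)\big)^+\chi_{\{|e|>1\}},\qquad\gamma_U(A)=\limsup_{h\to0}\frac1{\|h\|}\int_Aq_U(h)\,d\mu.$$
Note that

$$\langle\xi,e\rangle-2s|e|\le\langle c,e\rangle-s|e|\le\langle\xi,e\rangle\qquad(\xi\in U).\tag{3.4}$$

Each $\gamma_U$ is a submeasure. Define the set of *admissible slopes*
$$K(\omega)=\mathbb R^n\setminus\bigcup\{U\in\mathcal U\mid\omega\notin N(\gamma_U)\}.$$
This mapping has closed values and a measurable graph, and it does not depend on a reference point. It can usually be read off from $f_\omega$. Put $f_t^*(\omega,\xi)=\sup_{|e|\le t}(\langle\xi,e\rangle-f_\omega(e))$ and

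$$K^-(\omega)=\Big\{\xi\ \Big|\ \limsup_{t\to\infty}\frac{f_t^*(\omega,\xi)}t\le0\Big\},\qquad K^+(\omega)=\Big\{\xi\ \Big|\ \liminf_{t\to\infty}\frac{f_t^*(\omega,\xi)}t\le0\Big\}.$$

These two sets agree whenever the quotient has a limit for each $\xi$.

**Proposition 3.3.** *For a.e. $\omega\in\Omega_a$, $K^-(\omega)\subset K(\omega)\subset K^+(\omega)$. For a.e. $\omega\in\Omega_l$, $K(\omega)$ is either empty or all of $\mathbb R^n$.*

**Proof.** Let $A$ be elementary with $\alpha(A)=0$. If $q_U$ is bounded on $A\times\mathbb R^n$, then $\gamma_U(A)=0$ by (2.3). Hence almost every $\omega\in N(\alpha)$ for which $q_U(\omega,\cdot)$ is bounded lies in $N(\gamma_U)$. If $\xi\in K^-(\omega)\cap U$, then
$$\langle c,e\rangle-s|e|-f_\omega(e)\le f^*_{|e|}(\omega,\xi)-(s-|\xi-c|)|e|<0$$
for large $|e|$, so $q_U(\omega,\cdot)$ is bounded. This proves the first inclusion.

For $m\ge1$, let $W_{U,m}$ be the set of $\omega$ such that, for every integer $j\ge m$, some $e$ satisfies $|e|\le j$ and $q_U(\omega,e)>j/m$. Choose such vectors $e_j(\omega)$ measurably. We claim that $A\subset W_{U,m}$ and $\gamma_U(A)=0$ imply $\beta(A)=0$.

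Given $\theta>0$, fix $t>0$ such that $\int_Aq_U(h)\,d\mu\le\theta t$ for $\|h\|\le t$. Let $B\subset A$ and $\|g\|\le1$. Put $h(\omega)=e_j(\omega)$ if $\omega\in B$ and $j:=\lfloor t|g(\omega)|\rfloor\ge m$, and put $h(\omega)=0$ otherwise. Then $\|h\|\le t$, and $t|g|\le m+mq_U(h)$ on $B$. Thus
$$\int_B|g|\,d\mu\le m\mu(B)/t+m\theta.$$
So $\beta(A)\le m\theta$, which proves the claim. Consequently $W_{U,m}\cap N(\gamma_U)\cap\Omega_a$ is null.

If $\xi\notin K^+(\omega)$, there is $\eta>0$ with $f_j^*(\omega,\xi)>3\eta j$ for large $j$. Take $U\ni\xi$ of radius at most $\eta$. By (3.4), and since $f_\omega$ is bounded below on the unit ball, $\omega\in W_{U,m}$ for large $m$. Outside a fixed null subset of $\Omega_a$ this forces $\omega\notin N(\gamma_U)$, hence $\xi\notin K(\omega)$. This proves the second inclusion.

Finally, for $U,V\in\mathcal U$ there is a constant $C$ with $|q_U-q_V|(\omega,e)\le C|e|\chi_{\{|e|>1\}}$. By (2.3), $\gamma_U(A)=\gamma_V(A)$ for every elementary $A$ with $\beta(A)=0$. So $N(\gamma_U)\cap\Omega_l$ is independent of $U$, up to null sets. This gives the last assertion. □

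For $x$ with $F(x)$ finite, define

$$\Gamma_x(\omega)=\begin{cases}\partial^{Fen}f_\omega(x(\omega)),&\omega\in\Omega_g,\\ \partial f_\omega(x(\omega))\cap K(\omega),&\omega\in\Omega_a,\\ \partial f_\omega(x(\omega)),&\omega\in\Omega_l.\end{cases}$$

Let $S(\Gamma_x)$ be the set of a.e. selections of $\Gamma_x$ that lie in $X'(\mathbb R^n)$. Let $\operatorname{scl}S(\Gamma_x)$ be the set of weak* limits of sequences in $S(\Gamma_x)$.

**Theorem 3.4.** *Let $X$ be a Banach function space and $f$ a normal integrand on $\Omega\times\mathbb R^n$. Assume* (H1) *or* (H2), *and let $F(x)$ be finite. If $\partial F(x)\neq\emptyset$, then*

$$\partial F(x)=\operatorname{scl}S(\Gamma_x).\tag{3.5}$$

*If $X$ is order continuous, then* (3.5) *holds as soon as $\partial F(z)\ne\emptyset$ for some $z$.*

The use of a sequential closure follows [13]. In the second half of the proof we complete subgradients on a small set by a reference subgradient, a device used for the Clarke subdifferential in [6].

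**Proof.** Write $\Omega'=\Omega_a\cup\Omega_l=N(\alpha)$. The mapping $\omega\mapsto\partial f_\omega(x(\omega))$ is closed-valued and measurable [17, Theorem 14.56]. Hence $\Gamma_x$ has closed values and a measurable graph over $\Omega'$.

In Steps 1–3, let $x^*\in\partial F(x)$ and take the sequences of Proposition 3.1.

*Step 1: along a subsequence, for a.e. $\omega$, all cluster points of $(\xi_k(\omega))$ lie in $\partial f_\omega(x(\omega))$.* Put
$$M_k(\omega,t)=\max_{|e|\le t}r_k(\omega,e)\ge0,\qquad\sigma_k(\omega)=\liminf_{j\to\infty}\frac{M_k(\omega,w(\omega)/j)}{w(\omega)/j}.$$
Insert measurable maximizers into (3.2) and apply Fatou's lemma. This gives $\int\sigma_kw\,d\mu\le\varepsilon_k$. So we may assume that a.e. the $\sigma_k$ are finite and tend to $0$.

Fix such an $\omega$ at which the pointwise limits in Proposition 3.1(i) hold. Put $\eta_k=\sigma_k(\omega)+1/k$, and choose $0<t_k\le1/k$ with $M_k(\omega,t_k)<\eta_kt_k$. The upper semicontinuous function $e\mapsto r_k(\omega,e)-\eta_k|e|$ vanishes at $0$ and is negative for $|e|=t_k$. So its maximum over $|e|\le t_k$ is attained at an interior point $e_k$. It follows that
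$$\xi_k(\omega)\in\hat\partial_{\eta_k}f_\omega(x_k(\omega)+e_k),\qquad0\le r_k(\omega,e_k)<\eta_kt_k.$$
Along any subsequence on which $\xi_k(\omega)$ converges, the second relation gives $f_\omega(x_k(\omega)+e_k)\to f_\omega(x(\omega))$. The claim follows.

*Step 2: along a further subsequence, for a.e. $\omega\in\Omega'$, these cluster points lie in $K(\omega)$.* Fix $U\in\mathcal U$, and let $C_{k,U}=\Omega'\cap\{\xi_k\in U\}$. By (3.4), for a.e. $\omega\in C_{k,U}$ there is an integer $m$ such that
$$q_U(\omega,e)\le m\chi_{\{|e|>1\}}+r_k(\omega,e-x_k(\omega))^+\chi_{\{|e|>|x_k(\omega)|\}}\quad\text{for all }e.$$
Choose an elementary $A_k\subset C_{k,U}$ on which a single $m$ works, with $\alpha(A_k)=0$ and $P(C_{k,U}\setminus A_k)\le1/k$.

Since $\|(h-x_k)\chi_{\{|h|>|x_k|\}}\|\le2\|h\|$, relations (2.3) and (3.2) give $\gamma_U(A_k)\le2\varepsilon_k$. By (2.2), $P(C_{k,U}\setminus N(\gamma_U))\to0$.

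Pass to a diagonal subsequence that makes these numbers summable for every $U$. By the Borel–Cantelli lemma, for a.e. $\omega\in\Omega'$, each $U$ with $\omega\notin N(\gamma_U)$ contains $\xi_k(\omega)$ for only finitely many $k$. As $U$ is open, the claim follows.

*Step 3: $x^*\in\operatorname{scl}S(\Gamma_x)$.* The sequence $(|\xi_k|)$ is bounded in $X'$, so $b:=\liminf_k|\xi_k|\in X'$ by Fatou's lemma. By Steps 1 and 2, for a.e. $\omega\in\Omega'$ the set $\Gamma_x(\omega)\cap K(\omega)$ contains a point of norm $b(\omega)$. In particular, by Proposition 3.3,

$$K(\omega)=\mathbb R^n\quad\text{for a.e. }\omega\in\Omega_l.\tag{3.6}$$

On $\Omega'$, let $\zeta_k(\omega)$ be a measurably chosen nearest point to $\xi_k(\omega)$ in $\Gamma_x(\omega)$. On $\Omega_g$, put $\zeta_k=x^*$. Then
$$d_k:=|\zeta_k-\xi_k|\chi_{\Omega'}\le|\xi_k|+b.$$
Together with (3.1), this shows that $\zeta_k\in S(\Gamma_x)$.

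By Steps 1 and 2, $d_k\chi_{\{|\xi_k|\le R\}}\to0$ a.e. for every $R$. Also $\sup_k\int|\xi_k|w\,d\mu<\infty$, so $\sup_kP(|\xi_k|>R)\to0$ as $R\to\infty$. Hence $d_k\to0$ in measure.

Let $0\le g\in X$. Apply Lemma 2.1(ii) to the products of $g$ with the coordinate vectors. This gives $\sup_k\int_Ad_kg\,d\mu\to0$ as $P(A)\to0$. By Vitali's convergence theorem, $\int d_kg\,d\mu\to0$. Thus $\zeta_k\xrightarrow{w^*}x^*$, and the inclusion $\subset$ in (3.5) is proved.

*Step 4: the reverse inclusion.* Let $\partial F(z)\neq\emptyset$, where either $z=x$ or $X$ is order continuous. From now on $x_k,\xi_k,\varepsilon_k,r_k$ are given by Proposition 3.1 for some element of $\partial F(z)$. Steps 1–3, applied at $z$, give (3.6).

Let $\zeta_k\in S(\Gamma_x)$ converge weak* to $x^*$, and fix $k$. For a.e. $\omega\in\Omega'$ we have $\zeta_k(\omega)\in\partial f_\omega(x(\omega))$. So there is a point $a=a(\omega)$ with
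$$|a-x(\omega)|\le w(\omega)/k,\qquad|f_\omega(a)-f_\omega(x(\omega))|\le w(\omega)w'(\omega)/k,$$
such that, for some rational $\rho>0$,

$$\tilde r(\omega,e):=\langle\zeta_k(\omega),e\rangle-f_\omega(a+e)+f_\omega(a)\le w'(\omega)|e|/k\quad\text{for }|e|<\rho.\tag{3.7}$$

We can choose $a$ measurably. Indeed, let $(v_i(\omega),\tau_i(\omega))$ be measurable selections that are dense in $\operatorname{epi}f_\omega$. Then (3.7) is equivalent to the countably many jointly measurable conditions
$$|v_i-a|<\rho\ \Longrightarrow\ \langle\zeta_k,v_i-a\rangle-\tau_i+f_\omega(a)\le w'|v_i-a|/k,$$
so the selection theorem applies.

Enumerate $\mathcal U$, and let $U(\omega)$ be the first ball that contains $\zeta_k(\omega)$ and has radius at most $w'(\omega)/k$. By (3.6), $\zeta_k(\omega)\in K(\omega)$ a.e. on $\Omega'$. Hence $\omega\in N(\gamma_{U(\omega)})$.

If $|e|>|a|+1$, then $1<|a+e|\le2|e|$, and (3.4) gives
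$$\tilde r(\omega,e)\le q_{U(\omega)}(\omega,a+e)+4w'(\omega)|e|/k+f_\omega(a)-\langle\zeta_k(\omega),a\rangle.$$
For $|e|\le|a|+1$, the function $\tilde r(\omega,\cdot)$ is bounded above. Combining these facts with (3.7), we find an integer $m=m(\omega)\ge1$ such that, for all $e$,

$$\tilde r(\omega,e)\le\frac{4w'(\omega)}k|e|+m\chi_{\{|e|>1/m\}}+q_{U(\omega)}(\omega,a+e)\chi_{\{|e|>|a|+1\}}.\tag{3.8}$$

By Lemma 2.2 we can choose an elementary $A_k\subset\Omega'$ with the following properties:

* $T_k:=\Omega'\setminus A_k$ satisfies $P(T_k)\le1/k$;
* $\alpha(A_k)=0$, and (3.8) holds on $A_k$ with a single $m$;
* $U(\cdot)$ takes finitely many values $V$ on $A_k$, and $\gamma_V(A_k\cap\{U(\cdot)=V\})=0$ for each of them.

Insert $e=h(\omega)$ into (3.8) and integrate over $A_k$. The second term contributes $o(\|h\|)$ by (2.3). So does the third, because $(a+h)\chi_{A_k\cap\{|h|>|a|+1\}}$ has norm at most $2\|h\|$. Therefore

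$$\int_{A_k}\tilde r(h)^+\,d\mu\le\frac4k\|h\|+o(\|h\|).\tag{3.9}$$

Define
$$(y_k,y_k^*)=\begin{cases}(x,\zeta_k)&\text{on }\Omega_g,\\(a,\zeta_k)&\text{on }A_k,\\(x_k,\xi_k)&\text{on }T_k.\end{cases}$$
Use the Fenchel inequality on $\Omega_g$, (3.9) on $A_k$, and (3.2) on $T_k$. Together they give $y_k^*\in\hat\partial_{\varepsilon_k+4/k}F(y_k)$. Moreover,
$$\|y_k-x\|\le\frac1k+\|x_k-z\|+\|(z-x)\chi_{T_k}\|\to0,$$
$$|F(y_k)-F(x)|\le\frac1k+\|f(x_k)-f(z)\|_1+\int_{T_k}|f(z)-f(x)|\,d\mu\to0.$$
Finally, $y_k^*-\zeta_k=(\xi_k-\zeta_k)\chi_{T_k}\xrightarrow{w^*}0$ by Lemma 2.1(ii). Hence $x^*\in\partial F(x)$. □

**Remark 3.5.** (1) The nonemptiness assumption cannot be dropped. Take $X=\ell_1$, $n=1$ and $f(\omega,e)=-|e|$. Testing with $\pm t$ times the $j$th unit vector and letting $j\to\infty$ shows that $\hat\partial_\varepsilon F(z)=\emptyset$ for all $z$ and all $\varepsilon<1$. So $\partial F(x)=\emptyset$, although $S(\Gamma_x)\neq\emptyset$.

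(2) Every atom $A$ has $\beta(A)=0$, and so lies in $\Omega_l$. Thus condition (a) of Theorem 3.2 forces $\mu$ to be atomless.

The next two examples show that each part of the partition can be all of $\Omega$.

**Example 3.6.** Let $\Omega=[0,1]^d$ with Lebesgue measure. Let the norm of $X$ be obtained by taking successively the $L_{p_i}$-norm in the variable $t_i$, where $1\le p_i\le\infty$.

Suppose that $p_j=1$ for some $j$, and let $\mu(A)>0$. Cut the cube into $k$ equal slabs according to the value of $t_j$. The characteristic function of each slab has norm $1/k$. One slab meets $A$ in a set $B_k$ with $\mu(A)/k\le\mu(B_k)\le1/k$. Thus $\|\chi_{B_k}\|/\mu(B_k)\le1/\mu(A)$, and $\Omega_g=\Omega$.

If instead $p=\min_ip_i>1$, then $\|g\|_p\le\|g\|$. Hölder's inequality gives $\beta(\Omega)=0$, so $\Omega_l=\Omega$.

Hence (3.3) holds for all finite integral functionals exactly when $\min_ip_i=1$.

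**Example 3.7.** There is an order continuous space with $\Omega_a=\Omega$. The construction uses the gap between uniform integrability and the tail condition in Feller's weak law of large numbers [7].

On $\Omega=[0,1]$ with Lebesgue measure, take independent functions $g_{m,j}$, $m,j\ge1$. Let $g_{m,j}$ equal $2^i$ with probability $2^{-i}/m$ for $1\le i\le m$, and $0$ otherwise. Each $g_{m,j}$ has mean $1$ and a support of measure less than $1/m$.

Let $X$ consist of the measurable $u$ that satisfy
$$|u|\le v+\sum_{m,j}\lambda_{m,j}g_{m,j}\quad\text{a.e.}$$
for some $0\le v\in L_2$ and summable $\lambda_{m,j}\ge0$. Let $\|u\|$ be the infimum of $\|v\|_2+\sum\lambda_{m,j}$ over these majorants. Then $\|u\|_1\le\|u\|\le\|u\|_2$. Adding majorants shows that absolutely convergent series converge, so $X$ is a Banach function space. Any finite part of the sum can be moved into $v$, so $X$ is order continuous.

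For fixed $m$, the functions $g_{m,j}-1$ are orthogonal and bounded in $L_2$. Hence $\int_Ag_{m,j}\,d\mu\to\mu(A)$ as $j\to\infty$. Since $\|g_{m,j}\|\le1$ and $m$ is arbitrary, $\beta(A)\ge\mu(A)$. So $\Omega_l$ is null.

For $\lambda>0$,
$$\int\min\{\lambda g_{m,j},1\}^2\,d\mu=\frac\lambda m\sum_{i=1}^m\min\{\lambda2^i,(\lambda2^i)^{-1}\}\le\lambda\kappa(\lambda),$$
where $\kappa(\lambda)=\sup_m\min\{4/m,\lambda2^m\}$ decreases to $0$ as $\lambda\downarrow0$.

Let $\mu(B)>0$ and $t=3\|\chi_B\|$. Choose a majorant of $2\chi_B$ with $\|v\|_2+\sum\lambda_{m,j}<t$, and put $Z=\sum\min\{\lambda_{m,j}g_{m,j},1\}$. At almost every point of $B$, either $v\ge1$ or $Z\ge1$. By independence,
$$\mu(B)\le\|v\|_2^2+\int Z^2\,d\mu\le2t^2+t\kappa(t).$$
Thus $\mu(B)/\|\chi_B\|\le6t+3\kappa(t)$, where $t\le3\mu(B)^{1/2}$. It follows that $\alpha(\Omega)=0$, so $\Omega_a=\Omega$.

A single integrand distinguishes the three parts in every space.

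**Example 3.8.** Let $X$ be arbitrary, $n=1$, and
$$f(\omega,t)=w'(\omega)\min\big\{2|t|,\ \big||t|-1\big|\big\}.$$
Then (H1) holds, and $0$ minimizes $F$, so $\partial F(0)\ne\emptyset$. Directly from the definitions,
$$\partial^{Fen}f_\omega(0)=\{0\},\qquad K^\pm(\omega)=w'(\omega)[-1,1],\qquad\partial f_\omega(0)=w'(\omega)[-2,2].$$
Proposition 3.3 and Theorem 3.4 give
$$\partial F(0)=\big\{\xi\in X'\ \big|\ |\xi|\le w'\,(\chi_{\Omega_a}+2\chi_{\Omega_l})\text{ a.e.}\big\},$$
since the set on the right is weak* sequentially closed. In particular, the partition can be recovered from $\partial F(0)$.

Finally, for atomless measures and dominated subgradients, the closure in (3.5) can be computed pointwise. The argument is the usual convexification by oscillation; compare [13].

**Corollary 3.9.** *Let the assumptions of either assertion of Theorem 3.4 hold, and let $\mu$ be atomless. Suppose that, for some $\ell\in X'$ and a.e. $\omega$, every element of $\Gamma_x(\omega)$ has norm at most $\ell(\omega)$. Then*
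$$\partial F(x)=\big\{\xi\in X'(\mathbb R^n)\ \big|\ \xi(\omega)\in\operatorname{co}\Gamma_x(\omega)\text{ a.e.}\big\}.$$

**Proof.** The sets $\Gamma_x(\omega)$ are compact for a.e. $\omega$. Let $\zeta_k\in S(\Gamma_x)$ converge weak* to $\xi$. Then, for all $v\in\mathbb Q^n$ and $A\in\mathcal A$,
$$\int_Aw\langle\xi,v\rangle\,d\mu\le\int_Aw\max_{\zeta\in\Gamma_x(\omega)}\langle\zeta,v\rangle\,d\mu.$$
Hence $\xi(\omega)\in\operatorname{co}\Gamma_x(\omega)$ a.e.

Conversely, let $\xi$ be a measurable selection of $\operatorname{co}\Gamma_x$. By Carathéodory's theorem and measurable selection, $\xi=\sum_{i=0}^n\lambda_i\zeta_i$, where $\zeta_i\in S(\Gamma_x)$ and the $\lambda_i\ge0$ are measurable with sum $1$. On $\Omega_g$, where $\Gamma_x$ has convex values, we simply take $\zeta_i=\xi$.

Choose a countably generated σ-algebra $\mathcal G\subset\mathcal A$ on which $P$ is atomless and for which the $\lambda_i$ are measurable. Let $\pi_k$ be successively finer finite partitions generating $\mathcal G$. Split each $C\in\pi_k$ into sets $C_0,\dots,C_n\in\mathcal G$ with $P(C_i)=\int_C\lambda_i\,dP$, and put $B_{i,k}=\bigcup_{C\in\pi_k}C_i$.

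Then $\int(\chi_{B_{i,k}}-\lambda_i)g\,dP\to0$ whenever $g$ is constant on the cells of some $\pi_j$. By density and conditional expectation, the same holds for all $g\in L_1(P)$. Therefore the selections $\sum_i\chi_{B_{i,k}}\zeta_i\in S(\Gamma_x)$ converge weak* to $\xi$, and (3.5) gives $\xi\in\partial F(x)$. □
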